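# Learning a hidden graph with limited memory

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the problem of learning a hidden graph by edge-detecting queries when the learner has $S$ bits of working memory and prints the edges to a write-only output. Let $H$ be any graph of bounded degree with $n$ vertices and $m$ edges, and let $N=\binom n2$. We prove that if $\log n\le S=o(\sqrt m/\log^4 n)$, then $\log\sum_{i\le m}\binom Ni-o(m)$ queries are required even when the hidden graph is known to be a copy of $H$. Thus, in this range of memory, the lower bound of Chang, Fu and Shih for general graphs holds up to $o(m)$ for each such topology separately. A randomized algorithm with $O(\log n)$ bits matches the bound within $O(m)$ expected queries without knowing $H$. We also give topologies for which $O(\sqrt m\log n)$ bits save a constant fraction of the queries, so the exponent $1/2$ is best possible.

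**Keywords** Combinatorial search · Graph learning · Edge-detecting queries · Time-space tradeoff · Affine plane method

## 1 Introduction

Suppose that $G$ is an unknown graph on $[n]:=\{1,\dots,n\}$ with $m$ edges. An *edge-detecting query* on $Q\subseteq[n]$ is *positive* if $Q$ contains an edge of $G$ and *negative* otherwise. The task is to identify $G$ with few queries. The problem models multiplex PCR experiments in DNA physical mapping, where the topology of $G$ is often known beforehand [6, 11]. We write $\mathcal G_H$ for the family of all graphs on $[n]$ isomorphic to $H$, and put $N:=\binom n2$ and $\log:=\log_2$.

Angluin and Chen [1] learned a general graph with $O(\log n)$ queries per edge, and Johann [12] showed that $m\log(N/m)+O(m)$ queries suffice when $m$ is known. For unknown $m$, Chang, Fu and Shih [7] proved the lower bound $\log\sum_{i\le m}\binom Ni$ and the upper bound $m\log n+10m+3n$. Their algorithm uses the *affine plane method*: it covers the pairs of vertices by blocks of size at most $\sqrt{2n}$ and learns each block separately. They observed that on Hamiltonian cycles and perfect matchings it is within $O(n)$ queries of the algorithms designed for those families [6].

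For other topologies, counting suggests that much better algorithms should exist. If $H$ is $d$-regular, the bound of [7] has leading term $\frac d2 n\log n$, whereas $\log|\mathcal G_H|\le n\log n$. On the other hand, the affine plane method has the advantage that it carries no information from one block to the next. We ask how many queries an algorithm with little memory can save by knowing the topology.

We use the standard model for such questions [3]. A deterministic *$(T,S)$-algorithm* is a branching program with layers $0,\dots,T$, at most $2^S$ nodes in each layer, and one starting node in layer $0$. Every node before the last layer carries a query and has two arcs to the next layer, one for each outcome. Every arc carries a set of pairs, which is printed when the arc is traversed. The algorithm *identifies* $G$ if the union of the printed sets is $E(G)$. Computation between queries is free, and a pair may be printed repeatedly. A randomized $(T,S)$-algorithm is a probability distribution over deterministic ones. It *learns* a family if it identifies each member with probability at least $1/2$.

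Our main result is that, for every $H$ of bounded degree and for $\log n\le S=o(\sqrt m/\log^4n)$, learning $\mathcal G_H$ requires $m\log(eN/m)-o(m)$ queries (see Sect. 2). When $m=\Theta(n)$, no algorithm in this class improves on [7] by more than $O(n)$ queries for any such topology. We then show that the bound is tight up to $O(m)$, and that the limit on memory is tight up to a power of $\log n$ (see Sect. 3).

We know of no earlier tradeoff between memory and edge-detecting queries. The closest result is due to Chakrabarti and Chen [5], who proved $ST^2=\Omega(n^3)$ for finding a hidden perfect matching by turning over cards. Garg, He and Papakonstantinou [10] proved a tradeoff for correlation clustering with random pair queries. Like [5], we follow Borodin and Cook [3] in cutting the computation into short segments. The use of a stronger oracle that reveals an edge, and the critical query size $n/\sqrt m$, appear in the work of Chen, Levi and Waingarten [8] on estimating $m$. The main new step here is a comparison between a random copy of $H$ and a binomial random graph, accurate enough to preserve the linear term of the bound.

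## 2 Lower bound

The family $\mathcal G_H$ may be far smaller than the family counted in [7]. Nevertheless, almost the same bound holds for it.

**Theorem 2.1** *There is an absolute constant $c>0$ with the following property. Let $0<\varepsilon\le1$, let $H$ be a graph on $[n]$ with $m\ge1$ edges and maximum degree $\Delta$, and suppose that*
$$\log n\le S\le \frac{c\,\varepsilon^4\sqrt m}{\Delta^3\log^4 n}.$$
*Then every randomized $(T,S)$-algorithm that learns $\mathcal G_H$ satisfies*
$$T\ \ge\ m\log\frac{eN}{m}-\varepsilon m\ \ge\ \log\sum_{i=0}^m\binom Ni-\varepsilon m .$$

The second inequality is the usual estimate for a binomial sum. For the first, we need some notation and three lemmas. Put $p:=m/N$. Since $2m\le\Delta n$,
$$p\le 2\Delta/n\le\Delta^2/m.\tag{1}$$
Let $P_p$ denote probability when each pair is an edge of $G$ independently with probability $p$. Let $P_H$ denote probability when $G$ is a random copy of $H$. That is, $\phi:[n]\to V(H)$ is a uniformly random bijection, and $uv\in E(G)$ exactly when $\phi(u)\phi(v)\in E(H)$.

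A *$(t,k)$-tree* is a computation tree of edge-detecting queries, of depth at most $t$, in which some leaves $\ell$ are marked with a set $F_\ell$ of $k$ pairs. It *succeeds* on $G$ if $G$ leads to a marked leaf $\ell$ and $F_\ell\subseteq E(G)$. We first show that in the binomial model each edge costs about $\log(e/p)$ queries.

**Lemma 2.2** *If $0<\delta\le1$ and $p\le\delta/3$, then every $(t,k)$-tree $D$ satisfies*
$$P_p(D\text{ succeeds})\le 2^tp^ke^{-(1-\delta)k}+e^{-\delta^2k/8}.$$

*Proof* For a marked leaf $\ell$, let $Z_\ell$ be the set of pairs contained in a negative query on the path to $\ell$. Let $w_p(\ell)$ be the probability that $D$ succeeds at $\ell$. We may ignore leaves with $w_p(\ell)=0$. For the others, $F_\ell\cap Z_\ell=\emptyset$ and
$$w_p(\ell)=p^k(1-p)^{|Z_\ell|}f_\ell(p).$$
Here $f_\ell(p)$ is the probability that every positive query on the path contains an edge, given that the pairs in $F_\ell$ are edges and those in $Z_\ell$ are not. This event is increasing, so $f_\ell$ is nondecreasing in $p$.

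There are at most $2^t$ leaves. Hence those with $p|Z_\ell|\ge(1-\delta)k$ contribute at most $2^tp^ke^{-(1-\delta)k}$.

For any other leaf, compare $p$ with $p':=(1+\delta/2)p\le\delta/2$. We have
$$\ln\frac{w_{p'}(\ell)}{w_p(\ell)}\ge k\ln\Big(1+\frac\delta2\Big)-|Z_\ell|\frac{p'-p}{1-p'}\ge\frac{\delta k}2\Big(1-\frac\delta4-\frac{1-\delta}{1-\delta/2}\Big)\ge\frac{\delta^2k}8 .$$
Since $\sum_\ell w_{p'}(\ell)\le1$, these leaves contribute at most $e^{-\delta^2k/8}$. □

Next, we estimate edge probabilities in a random copy of $H$ of which only a small part has been examined.

**Lemma 2.3** *Let $0<\eta\le1/20$, and let $U\subseteq W\subseteq[n]$ satisfy $\Delta|W|\le\eta n$ and $\Delta^2|U|\le\eta m$. Condition $P_H$ on an event of positive probability which prescribes $\phi$ on $U$ and declares the pairs in a set $Z\subseteq\binom W2$ to be non-edges. Let $uv\in\binom W2\setminus Z$.*

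*(a) If $u,v\notin U$, then $uv$ is an edge with probability between $(1-4\eta)p$ and $(1+5\eta)p$. The probability that $uv$ is an edge and $u$ or $v$ has a neighbour in $U$ is at most $2\eta p$.*

*(b) If $u\in U$ and $v\notin U$, then $uv$ is an edge with probability at most $2\Delta/n$.*

*Proof* Put $n':=(1-2\eta)n$, so that $n'\le n-(\Delta+1)|W|$. Let $w\in W\setminus U$ and condition further on the values of $\phi$ on $W\setminus\{w\}$. Then $\phi(w)$ is uniform on a set containing every vertex that is neither one of these values nor adjacent to one. Therefore
$$\Pr(\phi(w)=a)\le1/n'\qquad\text{for all }w\in W\setminus U,\ a\in V(H).\tag{2}$$
Summing over the neighbours of $\phi(u)$ proves (b).

For (a), condition further on the values of $\phi$ on $W':=W\setminus\{u,v\}$. Call a vertex of $H$ *free* if it is neither in $\phi(W')$ nor adjacent to a vertex of $\phi(W')$. At least $n'+1$ vertices are free. Since $uv\notin Z$, the pair $(\phi(u),\phi(v))$ is uniform on a set $\Pi$ that contains all ordered pairs of distinct free vertices. Thus $n'^2\le|\Pi|\le n(n-1)$, and $uv$ is an edge with probability at most
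$$2m/n'^2\le(1-2\eta)^{-2}p\le(1+5\eta)p.$$
At most $\Delta^2|U|\le\eta m$ edges of $H$ have an end adjacent to a vertex of $\phi(U)$. So the second probability in (a) is at most $2\eta m/n'^2\le2\eta p$.

It remains to prove the lower estimate. Let $ab$ be one of the other edges of $H$, of which there are at least $(1-\eta)m$. At most $2\Delta$ vertices are adjacent to $a$ or $b$. They include $a$ and $b$, and none is in $\phi(U)$. By (2), one of them lies in $\phi(W'\setminus U)$ with probability at most $2\Delta|W|/n'\le3\eta$. Otherwise $a$ and $b$ are both free. Hence the expected number of edges with two free ends is at least $(1-4\eta)m$. Each contributes two elements to $\Pi$, so $uv$ is an edge with probability at least $(1-4\eta)p$. □

The following lemma transfers Lemma 2.2 to $H$. The error terms must be exponentially small, since we shall sum over all states of the memory.

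**Lemma 2.4** *Let $D$ be a $(t,k)$-tree with $1\le k\le t$, and suppose that $7\Delta t^2/\sqrt m\le x\le t/20$. Then*
$$P_H(D\text{ succeeds})\le 2^{1-x}+n^{300\Delta x}\,P_p(D\text{ succeeds}).$$

*Proof* Put $\eta:=7\Delta t/\sqrt m$. Then $\eta\le1/20$ and $\eta t\le x$. Also $\Delta\le\sqrt m/140$, so $p\le1/2$ by (1).

We simulate $D$ by *tests* of single pairs. To answer a query $\{v_1<\dots<v_s\}$, go through its pairs in the order
$$v_1v_2,\ v_1v_3,\ v_2v_3,\ v_1v_4,\ \dots$$
Test each pair that has never been tested before, and stop at the first edge, whether old or new. At a marked leaf $\ell$, treat the pairs of $F_\ell$ as $k$ further queries. There are at most $2t$ queries in all, and hence at most $2t$ positive tests. The simulation is *aborted* if it needs a test after $L:=\lfloor8t/p\rfloor$ tests have been made.

At any moment, let $W$ be the set of ends of tested pairs, including the pair about to be tested. Let $U$ be the set of ends of the edges found so far. A test is *fresh* if neither end of its pair is in $U$ before the test.

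*Sizes of $U$ and $W$.* Clearly $|U|\le4t$, so $\Delta^2|U|\le\eta m$. Suppose that the $i$th query adds $w_i\ge3$ vertices to $W$. By the order of the pairs, it tests all pairs among the first $w_i-1$ of them. Thus $\sum_i\max(w_i-2,0)^2\le2L$. The Cauchy–Schwarz inequality and $1/p\le n^2/(2m)$ give
$$|W|\le4t+\sqrt{4tL}\le\frac{(4+\sqrt{32})\,t}{\sqrt p}\le\frac{7tn}{\sqrt m}=\frac{\eta n}\Delta .$$
By (1), the number of tests that are not fresh is at most
$$|U||W|\le4\eta tn/\Delta\le8\eta t/p.\tag{3}$$

When $G$ is a random copy of $H$, we reveal $\phi$ on each vertex as it enters $U$. The tests do not depend on these values. The history before any test is then an event of the kind considered in Lemma 2.3. We use this to bound two exceptional events.

*The simulation is rarely aborted.* Let $f$ be the current number of fresh tests and $a$ the number of positive ones among them. Given the history, a fresh test is positive with probability at least $3p/4$. Hence $2^{-a}e^{3pf/8}$ is a supermartingale with initial value $1$. If the simulation is aborted, then $f\ge7t/p$ by (3), while $a\le2t$. By Markov's inequality, this has probability at most $4^te^{-21t/8}\le2^{-t}\le2^{-x}$.

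*Few positive tests are not fresh.* Call a test *bad* if it adds to $U$ a vertex that has a neighbour in the previous set $U$. Given the history, a fresh test is bad with probability at most $2\eta p$. A test with exactly one end in $U$ is bad with probability at most $2\Delta/n$, and a test with both ends in $U$ is never bad. By (3), the sum of these conditional probabilities along any run is at most
$$2\eta pL+\frac{2\Delta}n\cdot\frac{4\eta tn}\Delta\le24x.$$
If $B$ is the current number of bad tests and $\Sigma$ is the current value of this sum, then $2^Be^{-\Sigma}$ is a supermartingale. At the end of the run we therefore have $\mathbb E\,2^B\le e^{24x}\le2^{35x}$. So $B\ge36x$ has probability at most $2^{-x}$.

Let $a'$ be the number of positive tests that are not fresh. The two ends of such a pair entered $U$ at different tests, and the later of those tests was bad. A bad test adds at most two vertices, each of degree at most $\Delta$, so $a'\le2\Delta B$. Hence $a'>72\Delta x$ has probability at most $2^{-x}$.

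*Comparison of the two models.* Let $\sigma$ be the sequence of test outcomes in a complete simulation that is not aborted and has $a'\le72\Delta x$. This sequence determines which tests are fresh and whether $D$ succeeds. Let $z$ and $z'$ count its negative tests that are fresh and not fresh, respectively. Then
$$P_p(\sigma)=p^{a+a'}(1-p)^{z+z'}.$$
The bounds of Lemma 2.3(a) remain valid after averaging over the revealed values of $\phi$. Bounding the conditional probability of every other outcome by $1$, we get
$$P_H(\sigma)\le\big((1+5\eta)p\big)^a\big(1-(1-4\eta)p\big)^z.$$
Now $a\le2t$, $z\le8t/p$, $z'\le8\eta t/p$ and $n^{-2}\le p\le1/2$. Therefore
$$\frac{P_H(\sigma)}{P_p(\sigma)}\le(1+5\eta)^{a}(1+8\eta p)^{z}e^{2pz'}p^{-a'}\le e^{90x}n^{144\Delta x}\le n^{300\Delta x}.$$
Sum over those $\sigma$ on which $D$ succeeds, and add the probabilities of the two exceptional events. □

We can now prove the main result.

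*Proof of Theorem 2.1* Put $\delta:=\varepsilon/4$ and $\Lambda:=\log(e/p)\le3\log n$, and set
$$k:=\Big\lceil\frac{10^4\Delta S\log n}{\delta^2}\Big\rceil,\qquad t:=\lfloor k(\Lambda-2\delta)\rfloor,\qquad x:=4S.$$
Then $t\le k\Lambda\le6\cdot10^4\Delta S\log^2n/\delta^2$. If $c$ is small enough, the hypothesis on $S$ and (1) give
$$n>4,\qquad p\le\delta/3,\qquad k\Lambda\le\delta m,\qquad7\Delta t^2/\sqrt m\le x.$$
Moreover, $t\ge k(\Lambda-3\delta)\ge k\ge20x$. So Lemmas 2.2 and 2.4 apply to every $(t,k)$-tree $D$. The first gives
$$P_p(D\text{ succeeds})\le(e/4)^{\delta k}+e^{-\delta^2k/8}\le2\cdot2^{-\delta^2k/8}\le2n^{-1250\Delta S}.$$
The second then gives
$$P_H(D\text{ succeeds})\le2^{1-4S}+2n^{-50\Delta S}\le4\cdot2^{-4S}.\tag{4}$$

Consider a deterministic $(T,S)$-algorithm with $T<m(\Lambda-\varepsilon)$. Cut it into $\lceil T/t\rceil$ segments of at most $t$ queries. There are at most $m/k$ segments, because
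$$k\lceil T/t\rceil\le m\frac{\Lambda-4\delta}{\Lambda-3\delta}+k\le m-\frac{\delta m}\Lambda+k\le m.$$
For each node at the start of a segment, unfold the segment into a tree. Whenever a path of this tree prints at least $k$ distinct pairs, mark its leaf with $k$ of them. This produces at most $m2^S$ $(t,k)$-trees, none of which depends on $G$.

If the algorithm identifies $G$, then it prints only edges, and some segment prints at least $k$ distinct ones. So one of these trees succeeds on $G$. By (4), the algorithm identifies a random copy of $H$ with probability at most
$$4m\,2^{-3S}\le2/n<1/2.$$
By averaging, the same holds for a randomized algorithm, which therefore does not learn $\mathcal G_H$. □

The algorithm of [7] belongs to the class covered by Theorem 2.1 when $\Delta$ is fixed and $m=\Theta(n)$. To see this, relabel the vertices at random. A block has at most $\sqrt{2n}$ vertices, so it contains a matching of size $s$ with probability at most $\binom ms(2/n)^s\le\Delta^s/s!$. There are at most $3n$ blocks. Taking $s=\lceil\log n\rceil$, we find that with probability $1-o(1)$ every block contains $O(\log n)$ edges. By [7, Theorem 3.3], a graph on at most $n$ vertices with $m'$ edges and matching number $\alpha'$ is learned in at most $m'(\log n+4)+\alpha'(\log n+5)+1$ queries. Hence $O(\log^2n)$ bits suffice to record the index of the current block and all outcomes in it.

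## 3 Efficient learning with limited memory

We start with two basic routines. As in [1, 7], the plan is to partition $[n]$ into independent sets and then search between them. The first routine is a bipartite version of the zig-zag strategy of Cheng, Du and Xu [9]. We use the convention that $d\log(M/d)=0$ for $d=0$.

**Lemma 3.1** *Let $X$ and $Y$ be disjoint independent sets with $d$ (unknown) edges between them, and let $M=|X||Y|$. These edges can be listed in $d\log(M/d)+11d+3$ queries, using $O(\log n)$ bits besides the descriptions of $X$ and $Y$.*

*Proof* Assume $M\ge1$ and order $X\times Y$ lexicographically. Every interval in this order splits into at most three consecutive rectangles $X'\times Y'$. The query $X'\cup Y'$ tells whether such a rectangle contains an edge.

Keep a pointer and an exponent $j$, initially $\lceil\log M\rceil$. In each round, query the rectangles formed by the next $2^j$ pairs, or by all remaining pairs if there are fewer.

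- If all are negative, move the pointer past them. If pairs remain, increase $j$ by one.
- Otherwise, find the first edge of the first positive rectangle by halving $X'$ and then $Y'$. This takes at most $j+2$ queries. Report the edge, move the pointer past it, and replace $j$ by $\max(j-1,0)$.

Stop when no pair remains.

The exponent never exceeds its initial value. So it is increased at most $d$ times, and there are at most $2d+1$ rounds. The quantity $2^j$ starts below $2M$, and its increases add up to at most $M$. Each positive round with $j\ge1$ decreases it by $2^{j-1}$. Hence the exponents $j_1,\dots,j_d$ of the positive rounds satisfy $\sum_i2^{j_i}\le6M+d\le7M$. By concavity, $\sum_ij_i\le d\log(M/d)+3d$. Adding $3(2d+1)+2d$ gives the bound. □

We call this procedure LIST-BIPARTITE. Suppose that it is called $K$ times, on products of total size at most $M$ containing $d$ edges in all. By concavity, the total number of queries is at most
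$$d\log(M/d)+11d+3K.\tag{5}$$

The second routine produces independent sets with short descriptions. It uses random colouring, as in [2], with the hash functions of Carter and Wegman [4]. Let $b:=\lceil\log n\rceil$, regard $[n]$ as a subset of the field of order $2^b$, and write field elements as $b$-bit strings. Put $h(v):=\alpha v+\beta$, where $\alpha\ne0$ and $\beta$ are chosen uniformly at random. For $u\ne v$, the pair $(h(u),h(v))$ is uniform on the pairs of distinct strings.

For a string $w$, let $V_w$ be the set of vertices $v$ such that $h(v)$ begins with $w$. For $0\le j\le b$, the *$j$-classes* are the sets $V_w$ for which $w$ is minimal, in the prefix order, subject to $|w|\ge j$ and $V_w$ being independent. They partition $[n]$, though some may be empty. We order them lexicographically.

Let $Y_j$ count the strings $w$ with $|w|\ge j$ for which $V_w$ is not independent. The number of $j$-classes is $\chi=2^j+Y_j$. A depth-first search lists them in order with at most $2\chi$ queries and $O(\log n)$ bits. The images of the two ends of an edge agree in their first $i$ bits with probability at most $2^{-i}$, so
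$$\mathbb E\,Y_j\le\sum_{i\ge j}m2^{-i}\le2m/2^j.\tag{6}$$

**Algorithm 1** LIST-HIDDEN-GRAPH

> **Step 1** For $j=0,1,\dots,b$, draw a new function $h$ and search its $j$-classes. Abandon the search as soon as it shows that $Y_j>2^j$. Keep the first $j$ and $h$ for which the search is completed.
>
> **Step 2** List the $j$-classes. For each class $C$, list the classes again, and apply LIST-BIPARTITE to $C$ and each later class. Print every edge that is reported.

**Theorem 3.2** *LIST-HIDDEN-GRAPH always identifies the hidden graph and uses $O(\log n)$ bits, including the stored random bits. If the graph has $m\ge1$ edges, where $m$ is unknown, then it makes at most $m\log(N/m)+O(m)$ queries, both in expectation and with probability at least $1/2$.*

*Proof* Since $Y_b=0$, Step 1 ends at some index $J$, after $O(2^J)$ queries. By (6), trial $j$ is abandoned with probability at most $2m/4^j$. The trials are independent, so considering trials $j-1$ and $j$ gives $\Pr(J>j)\le16m^2/16^j$ for $j\ge1$. Hence $\mathbb E\,4^J=O(m)$.

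There are at most $2^{J+1}$ classes, and every edge joins two of them. So Step 2 prints every edge once. By (5), the total number of queries is at most $m\log(N/m)+11m+O(4^J)$. Taking expectations gives the first bound, and Markov's inequality gives the second. The algorithm stores only $\alpha$, $\beta$ and a bounded number of strings and counters. □

Thus Theorem 2.1 is tight up to $O(m)$ throughout its range, once $S$ is a sufficiently large multiple of $\log n$. We next show that its conclusion can fail when the memory is slightly larger than $\sqrt m$.

**Theorem 3.3** *Let $H$ be a graph on $[n]$ with $m$ edges, where $m$ is sufficiently large. In each of the following cases, a randomized $(T,S)$-algorithm learns $\mathcal G_H$ with $S=O(\sqrt m\log n)$.*

*(a) For fixed $r\ge4$, if $H$ consists of disjoint copies of $K_r$ and isolated vertices, then one may take*
$$T=\frac3r\,m\log\frac Nm+O(m).$$

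*(b) For fixed $\gamma>0$, if $m\le n$ and at least $\gamma m$ vertices of $H$ have degree at least two, then one may take*
$$T=m\log\frac Nm-\frac{\gamma m}{512}\log\frac nm+O(m).$$

*Proof* Take $j:=\lceil\frac12\log m\rceil$ and draw $h$. Each $j$-class has at most $2n/\sqrt m$ vertices. By (6), with probability at least $0.9$ the number of classes is $\chi\le22\sqrt m$.

For fixed $w$, the events $v\in V_w$ are pairwise negatively correlated. So the number of vertices of any given set that lie in $V_w$ has variance at most its mean. There are at most $2m$ non-isolated vertices. Apply Chebyshev's inequality to each $w$ of length $j$ and take a union bound. With probability at least $31/32$, every class contains at most $10\sqrt m$ non-isolated vertices.

Both events hold with probability at least $0.86$, and we assume that they do. The algorithm stores the strings describing the classes $C_1,\dots,C_\chi$, and gives up if it would exceed its allowance of memory or queries. Note that $\chi^2=O(m)$, and that $d\log(m/d)\le m$ for $0\le d\le m$.

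(a) Call the vertex of a clique that lies in the earliest class its *leader*. For each $i$, start with $R=\emptyset$ and do the following.

1. For each $l<i$, as long as $(C_i\setminus R)\cup C_l$ is positive, find a vertex of $C_i\setminus R$ with a neighbour in $C_l$ and add it to $R$. This is done by halving $C_i\setminus R$, with $C_l$ included in every query.
2. The non-isolated vertices of $C_i\setminus R$ are now the leaders in $C_i$. Apply LIST-BIPARTITE to $C_i\setminus R$ and each $C_l$ with $l>i$, and store the reported edges.
3. Print all edges of the cliques so determined, and erase $R$ and the stored edges.

At most $10r\sqrt m$ edges are stored at a time. There are $2m/r$ non-isolated vertices that are not leaders, and each costs at most
$$\log(2n/\sqrt m)+2\le\tfrac12\log(N/m)+4$$
queries in the first step. There are also $2m/r$ edges at leaders. By (5), they cost $\frac{2m}r\log(N/m)+O(m)$ queries in the second step. The remaining queries number $O(\chi^2)$. This proves (a).

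(b) For each $i$, start with $R=\emptyset$. For each $l>i$ in turn, apply LIST-BIPARTITE to $(R,C_l)$ and to $(C_i\setminus R,C_l)$. Print the reported edges, and after both calls add their ends in $C_i$ to $R$. This identifies $G$, and $|R|\le10\sqrt m$ throughout.

Suppose that the calls on $(R,C_l)$ report $m_1$ edges in all. Their products have total size at most $2mn$, and those of the other calls have total size at most $N$. By (5), the number of queries is at most
$$m_1\log n+(m-m_1)\log\frac Nm+O(m)=m\log\frac Nm-m_1\log\frac nm+O(m).$$
Each vertex with neighbours in two different later classes contributes at least one to $m_1$. It remains to find $\gamma m/512$ such vertices.

Let $A$ be the set of vertices of degree at least two in $G$. For each $u\in A$, fix two neighbours $u'$ and $u''$. Let $V^*:=V_w$, where $w$ consists of seven zeros. For large $m$ we have $j\ge7$, so the classes in $V^*$ precede all others. By Chebyshev's inequality, $|A\cap V^*|\ge|A|/256$ with probability $1-o(1)$.

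Call $u\in A$ *spoiled* if $V^*$ contains $u$ together with $u'$ or $u''$, or if $h(u')$ and $h(u'')$ agree in their first $j$ bits. For large $m$, this has probability at most $2/128^2+1/\sqrt m\le1/5120$. So with probability at least $0.9$, at most $|A|/512$ vertices are spoiled. Every unspoiled vertex of $A\cap V^*$ has neighbours in two different later classes. Hence $m_1\ge|A|/512$, and all the required events hold together with probability at least $0.76-o(1)$. □

For graphs of bounded degree with polynomially fewer edges than vertices, these results determine when knowledge of the topology reduces the leading term.

**Corollary 3.4** *Fix $0<\theta<1$. Let $H$ range over a sequence of graphs of bounded degree with $n\to\infty$ vertices and $m=n^{\theta+o(1)}$ edges, and let $g$ be the number of vertices of degree at least two.*

*(a) If $g=o(m)$, then learning $\mathcal G_H$ requires $(1-o(1))m\log(N/m)$ queries with any amount of memory.*

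*(b) If $g=\Omega(m)$, then for some $\rho>0$, $(1-\rho)m\log(N/m)$ queries suffice with $O(\sqrt m\log n)$ bits. For every fixed $\tau>0$, at least $(1-o(1))m\log(N/m)$ queries are required with $O(m^{1/2-\tau})$ bits.*

*Proof* In (a), $H$ has $m'=m-o(m)$ isolated edges. Placing the rest of $H$ first, we obtain $|\mathcal G_H|\ge\binom{n-2m}2^{m'}/m'!$. A deterministic algorithm with $T$ queries identifies at most $2^T$ graphs. Hence $T\ge\log|\mathcal G_H|-1\ge(1-o(1))m\log(N/m)$.

Part (b) follows from Theorem 3.3(b) and Theorem 2.1, since $\log(n/m)=\Theta(\log(N/m))$. □

## 4 Conclusion

For every topology of bounded degree, a learner with $\log n\le S=o(\sqrt m/\log^4n)$ bits of memory needs $m\log(eN/m)-o(m)$ queries. A randomized learner with $O(\log n)$ bits comes within $O(m)$ of this number without knowing the topology. The following table shows the consequences for the two families compared in [7] and for $K_r$-factors, with $r\ge4$ fixed and $n$ large.

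| | Hamiltonian cycles | Perfect matchings | $K_r$-factors |
|---|---|---|---|
| Counting bound | $n\log n-(\log e+o(1))n$ | $\frac n2\log n-(\frac12\log e+o(1))n$ | $\frac{r-1}r\,n\log n-O(n)$ |
| Lower bound for $S=o(\sqrt n/\log^4n)$ | $n\log n+0.44n$ | $\frac n2\log n+0.72n$ | $\frac{r-1}2\,n\log n-O(n)$ |
| Algorithm of [7] | $n\log n+13n$ | $\frac n2\log n+8n$ | $\frac{r-1}2\,n\log n+O(n)$ |
| Theorem 3.3(a), $S=O(\sqrt n\log n)$ | – | – | $\frac{3(r-1)}{2r}\,n\log n+O(n)$ |

The lower bound does not hold without a restriction on memory, as the last row shows. A factor of order $\log^5n$ separates the memory in Theorem 2.1 from that in Theorem 3.3. We have not determined the best dependence on $\Delta$, or whether a deterministic algorithm can attain the bound of Theorem 3.2 with $O(\log n)$ bits.
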